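# Optimal Weight Bounds for Minimizing Distortion and Relative Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Friedlander and Gupta showed that the minimizer $w$ of relative entropy plus an $\ell_p$ penalty on $m$ moment constraints is exponential, with a parameter bounded by the penalty weight $\sigma$. If the data vectors have $\ell_p$ norm at most $\alpha$, it follows that $w\le e^{2\alpha\sigma}q$ for all required moments, where $q$ is the prior. We study the least $M$ such that $w\le Mu$ for some probability vector $u$ that may depend on the data, the prior, and the penalty, but not on the required moments. For equality constraints and the $\ell_2$ penalty, the worst case of $M$ over data and priors is exactly the Gaussian capacity of a ball of radius $\sqrt{\alpha\sigma}$, which is at most $(e+e\alpha\sigma/m)^{m/2}$. For every $p$, and for both equality and inequality constraints, we find the best bound that is independent of $m$. We also find the exact asymptotics of the worst case as $\sigma\to\infty$ with $m$ fixed. The results give regret bounds for conditional maximum-entropy models whose features are known in advance. They also give the exact worst-case bias of entropic optimal transport with quadratic cost on a compact convex set.**

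***Index Terms*—Capacity, convex optimization, exact penalty, exponential family, maximum entropy, minimax regret, moment constraint, optimal transport, relative entropy.**

## I. Introduction

Suppose that a probability mass function $w$ on $k$ outcomes is to be estimated from a strictly positive prior $q$ and from $m$ moment conditions $Aw=b$ or $Aw\le b$. When the conditions are unreliable, it is natural to penalize their violation and solve

$$
\begin{aligned}
&\underset{w}{\text{minimize}}\quad \mathcal I(w;q)+\sigma D(Aw-b)\\
&\text{subject to}\quad \mathbf 1^\top w=1,\quad w\ge0.
\end{aligned}\tag{1}
$$

Here $\mathcal I(w;q)=\sum_j w_j\log(w_j/q_j)$ and $\sigma>0$. The distortion is $D(r)=\|r\|_p$ for equality constraints and $D(r)=\|r^+\|_p$ for inequality constraints. Write $w^*(b)$ for the solution and $a_1,\dots,a_k$ for the columns of $A$.

Friedlander and Gupta [1, Theorem 4.2 and Corollary 4.4] proved that $w_j^*(b)$ is proportional to $q_j\exp(-a_j^\top y)$ for a multiplier $y$ whose dual norm is at most $\sigma$. This limits the weight that an outcome can receive. If $\|a_j\|_p\le\alpha$ for all $j$, and $\tau=\alpha\sigma$, then, as in the proof of [1, Theorem 5.2],

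$$
w^*(b)\le Mu\qquad\text{for all } b\in\mathbb R^m \tag{2}
$$

holds with $M=e^{2\tau}$ and $u=q$.

With $u=q$ the constant cannot be lowered: take $m=1$, two columns $\pm\alpha$, and a prior that nearly vanishes on one of them. In that example, however, the large ratio belongs to an outcome of negligible prior mass. We therefore ask for the least $M$ such that (2) holds for *some* probability vector $u$ independent of $b$. This number is also the prior average of the ratios $\sup_b w_j^*(b)/q_j$, each of which is bounded in [1] by $e^{2\tau}$.

Let $M_{p,m}(\tau)$ be its supremum over $k$, $A$, and $q$ for equality constraints, and let $M^+_{p,m}(\tau)\le M_{p,m}(\tau)$ be the supremum for inequality constraints. We prove the following in Section IV.

1) For every $m$ and $\tau$, the constant $M_{2,m}(\tau)$ equals the Gaussian capacity of the Euclidean ball of radius $\sqrt\tau$. It has a closed form when $\tau\le m$, and it never exceeds $(e+e\tau/m)^{m/2}$. For $m=3$ and $\tau=20$, this replaces $e^{40}>10^{17}$ by $96$.

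2) For every $p$ and $\tau$, $\sup_m M_{p,m}(\tau)=e^{\kappa_p\tau}$, where $\kappa_p$ is the norm of the centering operator on $L^p$. Thus $e^{2\tau}$ is the best dimension-free constant exactly when $p=1$ or $p=\infty$. A similar formula holds for $M^+_{p,m}$.

3) For all $p$, $m$, and $\tau$, the constant $M_{p,m}(\tau)$ is within a factor $C^m$ of $(1+\tau/m)^{m/2}$, where $C$ is absolute.

4) For fixed $p$ and $m$, as $\tau\to\infty$,
$$
M_{p,m}(\tau)\sim 2^{m/2}M^+_{p,m}(\tau)\sim\Big(\frac{\tau}{2\pi}\Big)^{m/2}\sqrt{\operatorname{vol}B_p\,\operatorname{vol}B_d},
$$
where $B_p$ and $B_d$ are the unit balls of the norm and of its dual.

Sections II and III develop the tools. Section V applies the bounds to supervised learning. Section VI treats other distortions and optimal transport.

### A. Other Work on Bounding the Weights

The duality behind the exponential form was extended to general convex penalties by Altun and Smola [2] and by Dudík *et al.* [3]. Straszak and Vishnoi [4] bound near-optimal multipliers for hard constraints in terms of the facets of the convex hull of the columns. We assume only that the columns lie in a given bounded set.

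The least $M$ in (2) is the Shtarkov sum [5] of an exponential family. A net of mesh $1/\alpha$ in the set of multipliers bounds it by $e^2(1+2\tau)^m$, so polynomial growth is itself standard. The mixture bounds for logistic models of Kakade and Ng [6], Foster *et al.* [7], and Shamir [8] likewise grow at least as fast as $m\log\sigma$ on the logarithmic scale. Rissanen [9] evaluates Shtarkov sums asymptotically in the sample size for a fixed family, and Mourtada [10] evaluates them exactly for Gaussian location families with convex parameter sets. Chen *et al.* [11] recently gave dimension-free bounds on sums of this kind for softmax attention. Their bounds give $e^\tau$ in the Euclidean case, and we do not claim the upper bound in item 2) for $p=2$ as new.

The closest results in fixed dimension concern entropic optimal transport, to which our problem is equivalent (Theorem 6.1). Carlier *et al.* [12] and Eckstein and Nutz [13] bound the bias at regularization $\varepsilon$ by $\frac m2\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, the latter without assuming densities. The exponent $m/2$ corresponds to their leading term. The next term is known for a fixed pair of regular densities (see Conforti and Tamanini [14]), and it agrees with the lower bound in item 4). Our contribution is the exact worst case, in which the data are arbitrary and may vary with $\sigma$.

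Several ingredients are borrowed. We parametrize a monotone graph by the sum of its coordinates, a device of Minty [15] that is also used in [12] and [13]. The volume inequality (13) is a nonsmooth form of the calibration inequality of Kim *et al.* [16]. The Gaussian capacity is a maximum diversity in the sense of Leinster and Meckes [17]. Feydy *et al.* [18] relate Gaussian energy to the entropic transport of a measure to itself, and the lower bound in Theorem 3.2 is akin to that relation.

### B. Definitions

Logarithms are natural. Throughout, $1\le p\le\infty$ and $1/p+1/d=1$. A norm without a subscript is Euclidean, and $r^+$ is the componentwise positive part of $r$. A *convex body* is a compact convex set with nonempty interior.

We allow any distortion of the form

$$
D(r)=\max_{v\in L}\,(-v^\top r),\tag{3}
$$

where $L\subset\mathbb R^m$ is nonempty, compact, and convex. The choice $L=B_d$ gives $\|r\|_p$, and $L=\{v\in B_d: v\le0\}$ gives $\|r^+\|_p$.

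*Definition 1.1 (Gaussian Capacity):* The energy of a probability measure $\nu$ and the capacity of a nonempty compact set $U\subset\mathbb R^m$ are

$$
\mathcal E(\nu)=\iint e^{-\|z-z'\|^2/2}\,d\nu(z)\,d\nu(z'),\qquad
\operatorname{Cap}(U)=\sup_{\nu(U)=1}\frac1{\mathcal E(\nu)}.
$$

The energy is weakly continuous on probability measures on $U$, so the supremum may be restricted to finitely supported $\nu$.

## II. The Exponential Form and Its Envelope

For $\theta\in\mathbb R^m$, define

$$
w_j(\theta)=\frac{q_j\exp(a_j^\top\theta)}{Z(\theta)},\qquad Z(\theta)=\sum_{i=1}^k q_i\exp(a_i^\top\theta).
$$

Every probability vector $w$ satisfies

$$
\mathcal I(w;q)=\mathcal I(w;w(\theta))+\theta^\top Aw-\log Z(\theta).\tag{4}
$$

We first recall the exponential form of [1], with $\theta=-y$, and record its converse.

*Lemma 2.1 (Exponential Form):* Let $D$ be given by (3). Then (1) has a unique solution for each $b$, and
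$$\{w^*(b): b\in\mathbb R^m\}=\{w(\theta):\theta\in\sigma L\}.$$

*Proof:* Let $\theta\in\sigma L$. By (3) and (4), the objective of (1) is at least
$$\mathcal I(w;w(\theta))+\theta^\top b-\log Z(\theta).$$
Hence $w(\theta)$ is the unique solution whenever

$$
\sigma D(Aw(\theta)-b)=\theta^\top(b-Aw(\theta)).\tag{5}
$$

Given $b$, let $\theta$ maximize $\theta^\top b-\log Z(\theta)$ over $\sigma L$. The gradient of this function is $b-Aw(\theta)$, so the first-order optimality condition is (5). Conversely, given $\theta\in\sigma L$, the choice $b=Aw(\theta)$ satisfies (5). □

For a nonempty compact set $\Theta$, let

$$
s_j=\max_{\theta\in\Theta}w_j(\theta),\qquad S=\sum_{j=1}^k s_j,
$$

and let $\theta_j\in\Theta$ attain $s_j$. When $\Theta=\sigma L$, Lemma 2.1 shows that $S$ is the least constant in (2), attained by $u=s/S$.

The sum $S$ also controls the weights relative to the prior. Because $\sum_j q_j(s_j/q_j)=S$, Markov's inequality gives, for any $\delta>0$,
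$$w_j^*(b)\le (S/\delta)\,q_j\qquad\text{for all } b,$$
for every $j$ outside a fixed set of prior mass at most $\delta$.

For a nonempty compact set $K$, let $M(K,\Theta)$ be the supremum of $S$ over all $k$, all priors, and all matrices with columns in $K$. Uniform priors give the same supremum, because $S$ is continuous in $q$ and a rational prior can be imitated by repeating columns.

*Lemma 2.2 (Properties of the Envelope):*

1) $M(K,\Theta)$ is nondecreasing in each set and is unchanged if either set is translated. For $c>0$, $M(cK,\Theta)=M(K,c\Theta)$.

2) $M(K,\Theta)$ is subadditive under finite unions in each argument.

3) For every Borel probability measure $\mu$ on $K$,
$$
\int\max_{\theta\in\Theta}\frac{e^{x^\top\theta}}{Z_\mu(\theta)}\,d\mu(x)\le M(K,\Theta),\qquad Z_\mu(\theta)=\int e^{x^\top\theta}d\mu(x).
$$

*Proof:*

(Part 1) A translation of the columns cancels in $w(\theta)$, and a translation of $\Theta$ can be absorbed into $q$. The other claims follow from the definition.

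(Part 2) A maximum over a union is at most the sum of the maxima, which proves the claim for $\Theta$. For $K$, divide the columns into groups. Deleting all columns outside one group can only increase the weights within it.

(Part 3) Let finitely supported measures $\mu_n$ on $K$ converge weakly to $\mu$. The functions $Z_{\mu_n}$ are equicontinuous and bounded away from zero on $\Theta$, and so they converge uniformly to $Z_\mu$. The integrands then converge uniformly on $K$ to a continuous function, and the integrals converge. Each of them is at most $M(K,\Theta)$. □

In particular, $M_{p,m}(\tau)=M(B_p,\tau B_d)$ and $M^+_{p,m}(\tau)=M(B_p,\{\theta\in\tau B_d:\theta\le0\})$.

## III. Capacity Formulation

All of our upper bounds come from one comparison. We pair the weight of outcome $i$ under the parameter that is best for $j$ with the weight of $j$ under the parameter that is best for $i$. The normalizing constants then cancel.

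For an invertible $m\times m$ matrix $T$, write
$$\Phi_T(a,\theta)=\tfrac12\big(Ta+T^{-\top}\theta\big).$$

*Lemma 3.1 (Pairing):* Let $J\subseteq\{1,\dots,k\}$ be nonempty, and put $S_J=\sum_{j\in J}s_j$ and $u_j=s_j/S_J$. Then

$$
\frac1{S_J}\ge\sum_{i,j\in J}u_iu_j\exp\Big\{-\tfrac12(a_i-a_j)^\top(\theta_i-\theta_j)\Big\}.\tag{6}
$$

Consequently, $S_J\le\operatorname{Cap}(U)$ whenever $T$ is invertible and the compact set $U$ contains $\Phi_T(a_j,\theta_j)$ for all $j\in J$.

*Proof:* Put $c_{ij}=(a_i-a_j)^\top(\theta_i-\theta_j)$. From the definition of $w(\theta)$,
$$w_i(\theta_j)\,w_j(\theta_i)=s_is_j\,e^{-c_{ij}}.$$
Because $\sum_{i\in J}w_i(\theta_j)\le1$, the arithmetic-geometric mean inequality gives

$$
S_J\ge\sum_{i,j\in J}s_jw_i(\theta_j)
=\sum_{i,j\in J}\frac{s_jw_i(\theta_j)+s_iw_j(\theta_i)}2
\ge\sum_{i,j\in J}s_is_j\,e^{-c_{ij}/2}.
$$

Division by $S_J^2$ yields (6).

Now let $z_j=\Phi_T(a_j,\theta_j)$. Apply $x^\top y\le\|x+y\|^2/4$ with $x=T(a_i-a_j)$ and $y=T^{-\top}(\theta_i-\theta_j)$ to obtain $c_{ij}\le\|z_i-z_j\|^2$. The right side of (6) is therefore at least the energy of $\sum_{j\in J}u_j\delta_{z_j}$. □

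When the set of columns and the set of parameters have the same convex shape, this argument loses nothing.

*Theorem 3.2 (Optimal Envelope):* Let $K\subset\mathbb R^m$ be nonempty, compact, and convex. Then for every $\sigma>0$,
$$M(K,\sigma K)=\operatorname{Cap}(\sqrt\sigma\,K).$$

*Proof:* Let $U=\sqrt\sigma K$, so that $M(K,\sigma K)=M(U,U)$. By convexity, $(a_j+\theta_j)/2\in U$ whenever $a_j,\theta_j\in U$. Lemma 3.1 with $T=I$ gives $M(U,U)\le\operatorname{Cap}(U)$.

Conversely, let $\nu=\sum_j\nu_j\delta_{z_j}$ be a finitely supported probability measure on $U$, with all $\nu_j>0$. Choose $a_j=z_j$ and $q_j\propto\nu_je^{-\|z_j\|^2/2}$. Then

$$
s_j\ge w_j(z_j)=\frac{\nu_j}{\sum_i\nu_i\,e^{-\|z_i-z_j\|^2/2}}.
$$

Sum over $j$ and apply Jensen's inequality to $t\mapsto1/t$ to obtain $S\ge1/\mathcal E(\nu)$. □

To estimate capacities, we set $g_\nu(x)=\int e^{-\|x-z\|^2}d\nu(z)$ and use the Gaussian integral

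$$
\iint e^{-\|z-z'\|^2/2}\,d\nu(z)\,d\nu'(z')=\Big(\frac2\pi\Big)^{m/2}\int g_\nu(x)\,g_{\nu'}(x)\,dx.\tag{7}
$$

*Lemma 3.3 (Capacity and Volume):* For every nonempty compact $U\subset\mathbb R^m$,

$$
\operatorname{Cap}(U)\ge\frac{\operatorname{vol}U}{(2\pi)^{m/2}}
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac{\operatorname{Cap}(tU)}{t^m}=\frac{\operatorname{vol}U}{(2\pi)^{m/2}}.
$$

*Proof:* If $\operatorname{vol}U>0$, the uniform measure on $U$ has energy at most $(2\pi)^{m/2}/\operatorname{vol}U$. This proves the first claim, and hence the lower bound in the second.

Let $\gamma(r)=\int_{\|x\|\le r}e^{-\|x\|^2}dx$. If $\nu$ is supported on $tU$, the integral of $g_\nu$ over $tU+rB_2$ is at least $\gamma(r)$. By (7) and the Cauchy–Schwarz inequality,

$$
\frac{\operatorname{Cap}(tU)}{t^m}\le\Big(\frac\pi2\Big)^{m/2}\frac{\operatorname{vol}(U+(r/t)B_2)}{\gamma(r)^2}.
$$

Let $t\to\infty$, and then let $r\to\infty$, so that $\gamma(r)^2\to\pi^m$. □

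## IV. Exact Penalty Formulation

We now evaluate the envelope for the penalties $\|Aw-b\|_p$ and $\|(Aw-b)^+\|_p$.

### A. The $\ell_2$ Penalty Function

Let $F_m$ be the moment generating function of one coordinate of a uniform point on the unit sphere of $\mathbb R^m$. With $(x)_l=x(x+1)\cdots(x+l-1)$,

$$
F_m(t)=\sum_{l\ge0}\frac{(t^2/4)^l}{l!\,(m/2)_l}.
$$

For example, $F_1(t)=\cosh t$ and $F_3(t)=(\sinh t)/t$.

*Theorem 4.1 (Optimal Envelope: $\ell_2$ Penalty):* For all $m\ge1$ and $\tau>0$, $M_{2,m}(\tau)=\operatorname{Cap}(\sqrt\tau B_2)$, and

$$
\frac{(\tau/2)^{m/2}}{\Gamma(1+m/2)}\le M_{2,m}(\tau)\le\Big(e+\frac{e\tau}m\Big)^{m/2}.\tag{8}
$$

If $\tau\le m$, then $M_{2,m}(\tau)=e^\tau/F_m(\tau)$.

*Proof:* The identity is Theorem 3.2, and the lower bound in (8) follows from Lemma 3.3.

For the upper bound, let $\nu$ be supported on $\sqrt\tau B_2$, and let $\beta>0$. Then

$$
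\int g_\nu(x)e^{-\beta\|x\|^2}dx
=\Big(\frac\pi{1+\beta}\Big)^{m/2}\int e^{-\beta\|z\|^2/(1+\beta)}d\nu(z)
\ge\Big(\frac\pi{1+\beta}\Big)^{m/2}e^{-\beta\tau/(1+\beta)}.
$$

Because $\int e^{-2\beta\|x\|^2}dx=(\pi/(2\beta))^{m/2}$, the Cauchy–Schwarz inequality and (7) give

$$
\frac1{\mathcal E(\nu)}\le\Big(\frac{(1+\beta)^2}{4\beta}\Big)^{m/2}e^{2\beta\tau/(1+\beta)}.
$$

The upper bound follows on taking $\beta=m/(m+4\tau)$, for which

$$
\frac{(1+\beta)^2}{4\beta}=1+\frac{4\tau^2}{m(m+4\tau)}\le1+\frac\tau m,
\qquad
\frac{2\beta\tau}{1+\beta}=\frac{m\tau}{m+2\tau}\le\frac m2.
$$

Finally, suppose that $\tau\le m$, and let $\nu$ be uniform on the sphere of radius $\sqrt\tau$. At a point $z$ of norm $r$,

$$
\int e^{-\|z-z'\|^2/2}d\nu(z')=e^{-(r^2+\tau)/2}F_m(r\sqrt\tau).\tag{9}
$$

Termwise differentiation shows that $F_m'(t)\le(t/m)F_m(t)$ for $t\ge0$. The logarithmic derivative of (9) in $r$ is thus at most $-r+r\tau/m\le0$. On the ball, (9) is therefore at least its value at $r=\sqrt\tau$, which is $\mathcal E(\nu)=e^{-\tau}F_m(\tau)$.

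Integrate this inequality against any probability measure $\nu'$ on the ball. By (7) and the Cauchy–Schwarz inequality, $\mathcal E(\nu)\le\sqrt{\mathcal E(\nu)\mathcal E(\nu')}$. Hence $\nu$ has the least energy. □

### B. Arbitrarily Many Constraints

Define

$$
\kappa_p=\sup\|\xi-E\xi\|_{L^p},\qquad \kappa_p^+=\sup\|(E\xi-\xi)^+\|_{L^p},
$$

where $\xi$ ranges over real random variables with finitely many values and $\|\xi\|_{L^p}\le1$. One has $\kappa_2=1$ and $\kappa_1=\kappa_\infty=2$. Riesz–Thorin interpolation gives $\kappa_p\le2^{|1-2/p|}$, which is less than $2$ for $1<p<\infty$. In that range, Franchetti [19] showed that

$$
\kappa_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{d-1}+(1-t)^{d-1}\big)^{1/d}.
$$

The next proof uses only the definitions of $\kappa_p$ and $\kappa_p^+$.

*Theorem 4.2 (Optimal Envelope: Dimension-Free Form):* For every $1\le p\le\infty$ and $\tau>0$,

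$$
\sup_mM_{p,m}(\tau)=e^{\kappa_p\tau},\qquad\sup_mM^+_{p,m}(\tau)=e^{\kappa_p^+\tau}.
$$

*Proof:*

(Upper bound) Let $a_j\in B_p$ and $\Theta=\tau B_d$. Put $u=s/S$ and $\bar a=Au$. Apply Jensen's inequality to (6), with $J$ the set of all indices, to obtain

$$
\log S\le\sum_ju_j\,\theta_j^\top(a_j-\bar a)\le\tau\sum_ju_j\|a_j-\bar a\|_p.\tag{10}
$$

Regard each row of $A$ as a random variable under $u$. For $p<\infty$, the definition of $\kappa_p$, applied row by row, gives

$$
\Big(\sum_ju_j\|a_j-\bar a\|_p\Big)^p\le\sum_ju_j\|a_j-\bar a\|_p^p\le\kappa_p^p\sum_ju_j\|a_j\|_p^p\le\kappa_p^p.
$$

For $p=\infty$, every entry of $a_j-\bar a$ is at most $\kappa_\infty$ in absolute value. In both cases $\log S\le\kappa_p\tau$.

(Lower bound) Let $\eta>0$. Approximate a nearly extremal $\xi$ by one with rational probabilities. This gives an integer $n$ and a vector $x\in\mathbb R^n$, with mean entry $\bar x$, such that $\|x\|_p\le1$ and $\|x-\bar x\mathbf 1\|_p\ge\kappa_p-\eta$. Choose $v$ with $\|v\|_d\le1$ and $v^\top(x-\bar x\mathbf 1)=\|x-\bar x\mathbf 1\|_p$.

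Let $m=nN$ and $k=n^N$. Index the outcomes by $N$-tuples $(C_1,\dots,C_N)$ of cyclic shifts of $\mathbb R^n$, and use the uniform prior. To each tuple associate the column and the parameter

$$
a=N^{-1/p}(C_1x,\dots,C_Nx)\in B_p,\qquad
\theta=\tau N^{-1/d}(C_1v,\dots,C_Nv)\in\tau B_d.
$$

Then $a^\top\theta=\tau v^\top x$. The shifts form a group of orthogonal matrices, and the average of $Cx$ over that group is $\bar x\mathbf 1$. Hence all of these parameters have the same normalizing constant

$$
Z(\theta)=\Big(\frac1n\sum_Ce^{\tau v^\top Cx/N}\Big)^N,
$$

which tends to $e^{\tau\bar xv^\top\mathbf 1}$ as $N\to\infty$. Because $S\ge e^{\tau v^\top x}/Z(\theta)$, we conclude that $\sup_mM_{p,m}(\tau)\ge e^{(\kappa_p-\eta)\tau}$.

(Inequality constraints) Now $\theta_j\le0$, so $\|a_j-\bar a\|_p$ in (10) can be replaced by $\|(\bar a-a_j)^+\|_p$. The row-by-row argument then gives $\kappa_p^+$. For the lower bound, take $x$ nearly extremal for $\kappa_p^+$. Choose $v\le0$ with $\|v\|_d\le1$ and $v^\top(x-\bar x\mathbf 1)=\|(\bar x\mathbf 1-x)^+\|_p$, and use the same construction. □

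### C. A Bound for All Norms and Dimensions

Up to a factor exponential in $m$, the Euclidean answer holds for every $p$.

*Corollary 4.3 (Uniform Bounds):* For all $1\le p\le\infty$, $m\ge1$, and $\tau>0$,

$$
\max\Big\{1,\frac{2\tau}{\pi m}\Big\}^{m/2}\le M_{p,m}(\tau)\le36^m\Big(e+\frac{e\tau}m\Big)^{m/2}.
$$

*Proof:* Always $S\ge1$. Also $B_p\supseteq m^{-1/p}B_\infty$ and $B_d\supseteq m^{-1/d}B_\infty$, so $M_{p,m}(\tau)\ge M(B_\infty,(\tau/m)B_\infty)$. Theorem 3.2 and Lemma 3.3 now give the lower bound.

If $x\in m^{1/p}B_p$, then $\|x\|_1\le m$. Choose $l\in\mathbb Z^m$ with $\|x-2l\|_\infty\le1$. Then $|l_i|\le|x_i|$ for each $i$, so $\|l\|_1\le m$. The number of such $l$ is at most $\sum_{l\in\mathbb Z^m}2^{m-\|l\|_1}=6^m$.

Thus $6^m$ translates of $m^{-1/p}B_\infty\subseteq m^{1/2-1/p}B_2$ cover $B_p$. Likewise, $6^m$ translates of $m^{1/2-1/d}B_2$ cover $B_d$. The two radii have product $1$, so Lemma 2.2 gives $M_{p,m}(\tau)\le36^mM_{2,m}(\tau)$. Apply (8). □

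### D. Large Penalty Parameters

When $K$ and $L$ have different shapes, a single matrix $T$ in Lemma 3.1 need not give the right constant. We instead let $T$ vary from one group of columns to another. The next lemma supplies the groups. We write $\partial f$ for the subdifferential of $f$ and $f^*$ for its convex conjugate.

*Lemma 4.4 (Covering a Subdifferential):* Let $K$ and $L$ be convex bodies. Let $f$ be convex and continuous on $L$ and equal to $+\infty$ elsewhere, and set
$$G=\{(a,v)\in K\times L: a\in\partial f(v)\}.$$
For every $\eta>0$ there are compact sets $G_1,\dots,G_N$ with union $G$, and invertible matrices $T_1,\dots,T_N$, such that

$$
\sum_{l=1}^N\operatorname{vol}\Phi_{T_l}(G_l)\le\sqrt{\operatorname{vol}K\,\operatorname{vol}L}+\eta.\tag{11}
$$

*Proof:* By Moreau's theorem [20], each $z\in\mathbb R^m$ has a unique decomposition $z=a(z)+v(z)$ with $a(z)\in\partial f(v(z))$. The maps $a(\cdot)$ and $v(\cdot)$ are $1$-Lipschitz gradients of convex functions. The set $\Omega=\{z:a(z)\in K\}$ is closed and lies in $K+L$, so it is compact. The map $z\mapsto(a(z),v(z))$ carries $\Omega$ onto $G$. At almost every $z$, the Jacobian matrices $P(z)$ of $v$ and $I-P(z)$ of $a$ exist and are symmetric and positive semidefinite.

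We use the area formula [21, Sec. 3.3]: for a Lipschitz map $g:\mathbb R^m\to\mathbb R^m$ and a measurable set $F$,

$$
\int_F|\det\nabla g|=\int\#\big(F\cap g^{-1}(x)\big)\,dx.\tag{12}
$$

Applied to a sequence of growing balls, it shows that almost every fiber of $g$ is countable. The fibers of $v$ and of $a$ over $x$ are the convex sets $x+\partial f(x)$ and $x+\partial f^*(x)$. Almost all of them therefore have at most one point. By (12),
$$\int_\Omega\det P\le\operatorname{vol}L,\qquad\int_\Omega\det(I-P)\le\operatorname{vol}K,$$
and the Cauchy–Schwarz inequality gives

$$
\int_\Omega\sqrt{\det P\,\det(I-P)}\le\sqrt{\operatorname{vol}K\,\operatorname{vol}L}.\tag{13}
$$

The map $z\mapsto\Phi_T(a(z),v(z))$ has Jacobian
$$J_T=\big|\det\tfrac12\big(T(I-P)+T^{-\top}P\big)\big|,$$
which is continuous in $T$ and, for each $T$, bounded in $z$. Fix $z$, and let $\lambda_i\in[0,1]$ be the eigenvalues of $P(z)$. Matrices $T$ with the same orthonormal eigenvectors and with eigenvalues $t_i>0$ give

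$$
\inf_TJ_T\le\prod_{i=1}^m\inf_{t_i>0}\frac{t_i(1-\lambda_i)+\lambda_i/t_i}2=\sqrt{\det P\,\det(I-P)}.
$$

Let $T_1,T_2,\dots$ be dense among the invertible matrices. By dominated convergence and (13), there is an $N$ such that

$$
\int_\Omega\min_{l\le N}J_{T_l}\le\sqrt{\operatorname{vol}K\,\operatorname{vol}L}+\frac\eta2.
$$

Partition $\Omega$ into measurable sets $\Omega_1,\dots,\Omega_N$ so that $J_{T_l}$ attains the minimum almost everywhere on $\Omega_l$. Choose open sets $O_l\supseteq\Omega_l$ with
$$\int_{O_l}J_{T_l}\le\int_{\Omega_l}J_{T_l}+\frac{\eta}{2N}.$$
Finitely many closed balls, each inside some $O_l$, cover $\Omega$. Hence $\Omega$ is a union of compact sets $F_l\subseteq O_l$. Let $G_l=\{(a(z),v(z)):z\in F_l\}$. By (12), $\operatorname{vol}\Phi_{T_l}(G_l)\le\int_{O_l}J_{T_l}$, and (11) follows. □

*Theorem 4.5 (Optimal Envelope: Large Penalty):* For any convex bodies $K,L\subset\mathbb R^m$,

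$$
\lim_{\sigma\to\infty}\Big(\frac{2\pi}\sigma\Big)^{m/2}M(K,\sigma L)=\sqrt{\operatorname{vol}K\,\operatorname{vol}L}.
$$

*Proof:*

(Upper bound) Let $\sigma_n\to\infty$ be a sequence along which the upper limit is attained. For each $n$, choose columns in $K$ and a prior whose envelope sum satisfies $S_n\ge M(K,\sigma_nL)-1$. Let $Z_n$ be the corresponding normalizing function, and put
$$f_n(v)=\sigma_n^{-1}\log Z_n(\sigma_nv).$$
These functions are convex, vanish at $0$, and have Lipschitz constant at most $\max_{a\in K}\|a\|$. After passing to a subsequence, they converge uniformly on $L$ to a convex continuous function $f$. Extend $f$ by $+\infty$, apply Lemma 4.4, and discard any empty $G_l$.

In the $n$th problem, write $\theta_j=\sigma_nv_j$. Then

$$
a_j^\top v_j-f_n(v_j)\ge a_j^\top v-f_n(v)\qquad\text{for all } v\in L.\tag{14}
$$

Fix $\delta>0$. For large $n$, every pair $(a_j,v_j)$ is within distance $\delta$ of $G$. Otherwise, a subsequence of such pairs would converge to a point of $K\times L$ outside $G$, whereas the limit of (14) places that point in $G$.

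Let $G_l^\delta$ be the closed $\delta$-neighborhood of $G_l$. For large $n$, partition the indices into groups so that $(a_j,v_j)\in G_l^\delta$ in the $l$th group. Apply Lemma 3.1 to that group with $T=\sqrt{\sigma_n}\,T_l$, for which $\Phi_T(a_j,\theta_j)=\sqrt{\sigma_n}\,\Phi_{T_l}(a_j,v_j)$. This gives

$$
S_n\le\sum_l\operatorname{Cap}\big(\sqrt{\sigma_n}\,\Phi_{T_l}(G_l^\delta)\big).
$$

By Lemma 3.3,

$$
\limsup_{n\to\infty}\Big(\frac{2\pi}{\sigma_n}\Big)^{m/2}S_n\le\sum_l\operatorname{vol}\Phi_{T_l}(G_l^\delta).
$$

Each $G_l$ is compact, so as $\delta\to0$ the right side decreases to the left side of (11). Now let $\eta\to0$.

(Lower bound) Let $\Delta=\operatorname{vol}L/\operatorname{vol}K$. We use the theorems of Brenier and McCann [22, Theorems 2.12 and 4.8]. They provide a convex function $\varphi$ on the interior of $K$ whose gradient carries the uniform distribution on $K$ to that on $L$. At almost every $x\in K$, they give $\nabla\varphi(x)\in L$ and

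$$
\psi_x(h)\stackrel{\rm def}{=}\varphi(x+h)-\varphi(x)-\nabla\varphi(x)^\top h=\tfrac12h^\top H_xh+o(\|h\|^2),
$$

where $H_x$ is positive definite and $\det H_x=\Delta$. Because its gradient is bounded, $\varphi$ is bounded. We set $\psi_x(h)=+\infty$ when $x+h$ is outside the interior of $K$.

Take the prior on $K$ with density proportional to $e^{-\sigma\varphi}$. Its exponential tilt with parameter $\sigma\nabla\varphi(x)\in\sigma L$ has density

$$
\rho_x(x')=\frac{e^{-\sigma\psi_x(x'-x)}}{N_\sigma(x)},\qquad N_\sigma(x)=\int e^{-\sigma\psi_x(h)}dh.\tag{15}
$$

Fix a point $x$ at which the expansion holds. There are $c,r>0$ such that $\psi_x(h)\ge c\|h\|^2$ for $\|h\|\le r$. By convexity, $\psi_x(h)\ge cr\|h\|$ for $\|h\|\ge r$. Hence
$$\sigma\psi_x(h/\sqrt\sigma)\ge c\min\{\|h\|^2,r\|h\|\}\qquad\text{for }\sigma\ge1,$$
and dominated convergence gives

$$
\sigma^{m/2}N_\sigma(x)\to(2\pi)^{m/2}\Delta^{-1/2}.\tag{16}
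$$

By Part 3 of Lemma 2.2,
$$M(K,\sigma L)\ge\int_K\rho_x(x)\,dx=\int_K\frac{dx}{N_\sigma(x)}.$$
Fatou's lemma and (16) show that the lower limit in the theorem is at least $\Delta^{1/2}\operatorname{vol}K=\sqrt{\operatorname{vol}K\operatorname{vol}L}$. □

Item 4) of Section I follows with $K=B_p$, because $\{v\in B_d:v\le0\}$ has volume $2^{-m}\operatorname{vol}B_d$. For the polyhedral penalties $p=1$ and $p=\infty$, with $m$ fixed and $\tau\to\infty$, it reads

$$
M_{p,m}(\tau)\sim\frac{(2\tau/\pi)^{m/2}}{\sqrt{m!}},\qquad M^+_{p,m}(\tau)\sim\frac{(\tau/\pi)^{m/2}}{\sqrt{m!}}.
$$

## V. Application to Statistical Supervised Learning

In [1], inequality (2) with uniform $u$ is used to prove consistency of a nearest-neighbor method. Our $u$ depends on the data, so our bounds do not by themselves sharpen that result. They apply instead to prediction under logarithmic loss, where $u$ serves as the predictor.

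Consider $n$ examples. Example $t$ has a finite set of possible labels, a positive prior $q^{(t)}$ on that set, and a feature vector $a_j^{(t)}\in\mathbb R^m$ for each label $j$. The conditional maximum-entropy model gives label $j$ the probability
$$w_j^{(t)}(\theta)\propto q_j^{(t)}\exp\big(\theta^\top a_j^{(t)}\big),\qquad\|\theta\|_d\le\sigma.$$
Multinomial logistic regression is a special case.

We assume that all features and priors are known in advance and that the labels arrive one at a time. A prediction strategy is then a probability mass function $u$ on label sequences. The minimax regret is

$$
R_n=\min_u\max_{j_1,\dots,j_n}\max_{\|\theta\|_d\le\sigma}\log\frac{\prod_tw^{(t)}_{j_t}(\theta)}{u(j_1,\dots,j_n)}.
$$

*Theorem 5.1 (Regret With Known Features):* Suppose that all features have $\ell_p$ norm at most $\alpha$. Then $R_n\le\log M_{p,m}(n\alpha\sigma)$, whatever the number of labels. In particular, for $p=2$,

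$$
R_n\le\frac m2\log\Big(e+\frac{en\alpha\sigma}m\Big).
$$

For fixed $n$, $m$, $p$, and $\alpha$, the supremum of $R_n$ over finite label sets, priors, and features satisfies, as $\sigma\to\infty$,

$$
\sup R_n=\frac m2\log\frac{n\alpha\sigma}{2\pi}+\frac12\log\big(\operatorname{vol}B_p\,\operatorname{vol}B_d\big)+o(1).\tag{17}
$$

*Proof:* The product $\prod_tw^{(t)}_{j_t}(\theta)$ has the exponential form of Section II. Its outcomes are label sequences, its prior is $\prod_tq^{(t)}_{j_t}$, and its columns are $\sum_ta^{(t)}_{j_t}\in n\alpha B_p$. The number $e^{R_n}$ is the envelope sum of this family. Theorems 4.1 and 4.5 now give all of the upper bounds.

For the lower bound in (17), let $K=\alpha B_p$ and $L=B_d$. Give every example the continuous prior used in the proof of Theorem 4.5. The approximation in Part 3 of Lemma 2.2 applies also to the $n$-fold product, so finite label sets come arbitrarily close to this model. By (15),

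$$
\sup e^{R_n}\ge\int_{K^n}\prod_{t=1}^n\rho_x(x_t)\,dx_1\cdots dx_n,\qquad x=\frac1n\sum_tx_t.
$$

Substitute $x_t=x+h_t/\sqrt\sigma$, where $h_n=-\sum_{t<n}h_t$. The Jacobian is $n^m\sigma^{-m(n-1)/2}$. For almost every $x$,
$$\sigma\sum_t\psi_x(h_t/\sqrt\sigma)\to\frac12\sum_th_t^\top H_xh_t.$$
As a quadratic form in $h_1,\dots,h_{n-1}$, the last sum has matrix $(I+\mathbf 1\mathbf 1^\top)\otimes H_x$, whose determinant is $n^m\Delta^{n-1}$. Fatou's lemma and (16) give

$$
\begin{aligned}
\liminf_{\sigma\to\infty}\sigma^{-m/2}\sup e^{R_n}
&\ge\operatorname{vol}K\cdot n^m\cdot\frac{\Delta^{n/2}}{(2\pi)^{mn/2}}\cdot\frac{(2\pi)^{m(n-1)/2}}{(n^m\Delta^{n-1})^{1/2}}\\
&=\Big(\frac n{2\pi}\Big)^{m/2}\sqrt{\operatorname{vol}K\,\operatorname{vol}L}.
\end{aligned}
$$

Because $\operatorname{vol}K=\alpha^m\operatorname{vol}B_p$, this proves (17). □

The coefficient of $\log\sigma$ is at most half of that in the upper bounds of [6]–[8]. Those bounds also hold when the features arrive online, a setting that Theorem 5.1 does not cover. For binary logistic regression with known features, Qian *et al.* [23] obtain regret $O(m\log n)$ independently of $\sigma$. Equation (17) shows that no bound independent of $\sigma$ is possible when the label sets are unrestricted.

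## VI. Extensions

We close with a wider class of distortions and with an equivalent problem in optimal transport.

### A. Lipschitz Distortion Functions

Let $D$ be any finite convex function whose subgradients all lie in $-L$. By the subdifferential sum rule, the solution $w^*$ of (1) minimizes $\mathcal I(w;q)+\sigma y^\top Aw$ over the simplex for some $y\in\partial D(Aw^*-b)$. By (4), $w^*=w(-\sigma y)$, and $-\sigma y\in\sigma L$.

Hence (2) holds with $M=M(K,\sigma L)$ whenever the columns lie in $K$. In particular, the upper bounds on $M_{p,m}$ in Section IV apply to every convex distortion that is $1$-Lipschitz in the $\ell_p$ norm.

### B. Entropic Optimal Transport

For compactly supported probability measures $\mu$ and $\nu$ on $\mathbb R^m$, and for $\varepsilon>0$, let

$$
W_\varepsilon(\mu,\nu)=\min_\pi\Big\{\int\tfrac12\|x-v\|^2d\pi(x,v)+\varepsilon\,\mathcal I(\pi;\mu\otimes\nu)\Big\},
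$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Let $W_0$ be the same minimum without the entropy term. The difference $W_\varepsilon-W_0$ is the bias caused by the regularization.

*Theorem 6.1 (Worst-Case Entropic Bias):* Let $K,L\subset\mathbb R^m$ be nonempty and compact, and let $\varepsilon>0$. Then

$$
\sup_{\mu(K)=\nu(L)=1}\big\{W_\varepsilon(\mu,\nu)-W_0(\mu,\nu)\big\}=\varepsilon\log M(K,L/\varepsilon).\tag{18}
$$

If $K=L$ is convex, the supremum equals $\varepsilon\log\operatorname{Cap}(K/\sqrt\varepsilon)$. If $K$ and $L$ are convex bodies, then as $\varepsilon\to0$ it equals

$$
\frac{m\varepsilon}2\log\frac1{2\pi\varepsilon}+\frac\varepsilon2\log(\operatorname{vol}K\,\operatorname{vol}L)+o(\varepsilon).
$$

*Proof:* On compact sets, $W_0$ is weakly continuous. The function $W_\varepsilon$ is weakly lower semicontinuous, because optimal couplings have convergent subsequences and relative entropy is jointly lower semicontinuous. It therefore suffices to consider finitely supported marginals.

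Write $\mu=\sum_ju_j\delta_{a_j}$, with distinct $a_j$ and $u>0$. Replace $\nu$ by its image under $v\mapsto\theta=v/\varepsilon$, which is supported on $\Theta=L/\varepsilon$. Expanding the square shows that the bias, divided by $\varepsilon$, is

$$
\mathcal B=\max_\pi\int a_j^\top\theta\,d\pi-\max_\pi\Big\{\int a_j^\top\theta\,d\pi-\mathcal I(\pi;\mu\otimes\nu)\Big\}.
$$

Let $\pi_\theta$ be the conditional distribution of $j$ given $\theta$. For any positive prior $q$,
$$\mathcal I(\pi;\mu\otimes\nu)=\int\mathcal I(\pi_\theta;q)\,d\nu-\mathcal I(u;q).$$
By (4), the expression in braces equals

$$
\mathcal I(u;q)+\int\log Z(\theta)\,d\nu-\int\mathcal I(\pi_\theta;w(\theta))\,d\nu.
$$

Sinkhorn's theorem [24] states that the rows and columns of a positive matrix can be scaled to give any positive marginals of equal total mass. Applied to the matrix with entries $e^{a_j^\top\theta}$, it supplies a prior for which $\pi_\theta=w(\theta)$ is a coupling. The second maximum in $\mathcal B$ is thus $\min_q\{\mathcal I(u;q)+\int\log Z\,d\nu\}$, and

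$$
\mathcal B=\max_q\max_\pi\int\log\frac{w_j(\theta)}{u_j}\,d\pi(j,\theta).\tag{19}
$$

By Jensen's inequality, the integral in (19) is at most $\sum_ju_j\log(s_j/u_j)\le\log S$. This proves that the left side of (18) is at most the right side.

Conversely, let $A$ and $q$ be given. Merging equal columns does not change $S$, so we may assume that the columns are distinct. Take $u=s/S$ and $\nu=\sum_ju_j\delta_{\theta_j}$, and let $\pi$ pair $j$ with $\theta_j$. Then (19) gives $\mathcal B\ge\log S$, which proves (18). The remaining claims follow from Theorems 3.2 and 4.5. □

For example, by (8), any two probability measures on a Euclidean ball of radius $R$ satisfy
$$W_\varepsilon-W_0\le\frac{m\varepsilon}2\log\Big(e+\frac{eR^2}{m\varepsilon}\Big)\qquad\text{for every }\varepsilon>0.$$
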